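# Logarithmic Regret for Welfare Maximization in Games without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players repeatedly play an unknown finite game and wish to maximize the sum of their payoffs. Each sees only her own action and her own noisy payoff. The players have no identities and cannot send messages. Existing rules for general games either have only asymptotic guarantees or need a communication channel. We give an anytime rule, Survey-Audit-Exploit (SAE), with $O(\log T)$ regret in every game whose influence graph is strongly connected. This includes every interdependent game, and the optimum need not be unique. A variant, SAE1, has a polynomial additive term when the optimum is unique. The only fact about the other players that these rules use is their number, and we show that it is needed: without it, no rule has logarithmic regret on both two-player and four-player games, although regret arbitrarily close to logarithmic is attainable. We also show that the additive cost of weak influence in our bound is of the right order.

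## I. Introduction

In a wind farm or an ad hoc network, the action of each unit changes the payoffs of the others in ways that nobody has modeled. The designer cares about the total payoff, but a unit can measure only its own. It may have to accept a loss for the sake of a gain that it never sees. In this work we determine how quickly such a system can learn its best joint action.

### A. Completely Uncoupled Setting

A learning rule is *completely uncoupled* if each player's choices depend only on her own past actions and payoffs. Marden, Young and Pao [2] found such a rule whose stochastically stable states maximize welfare in every *interdependent* game. Their rule assumes noiseless payoffs. At any fixed experimentation rate, its cumulative welfare loss, or regret, grows linearly. Kiremitci, Donmez and Sayin [4] obtained logarithmic regret by letting the players broadcast one bit per round. This leaves open whether logarithmic regret, the rate of a central planner, is possible with no messages.

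### B. Approach and Contributions

We start from the Explore-Signal-Exploit scheme that Tibrewal, Patchala, Hanawal and Darak [1] designed for channel assignment. Their players announce rounded estimates, so that everyone optimizes the same table. The gap between the best and second-best solutions of that table tells them when their precision suffices. Neither the true gap nor the horizon is needed as an input.

The announcements in [1] use noiseless channel sensing. In a general game the only channel is the effect of one player's action on another's payoff, and its strength is unknown. A signal of length $O(\log T)$ may therefore fail with probability far above $1/T$. The players are then left with different tables and conflicting indices. Our main tool is an *audit* that can start from any such state. With high probability, either nobody commits or everybody commits to the same verified table.

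The results are as follows.

- With the number of players known, SAE has $O(\log T)$ regret on all connected games, including those with tied optima. For a unique optimum, SAE1 also has a polynomial additive term (Theorem 2).
- With the number of players unknown, SAE2 has regret $O(f(T)\log T)$ for any prescribed nondecreasing $f\to\infty$ (Theorem 3). The factor $f$ cannot be removed, even if the number is known to be two or four (Theorem 4).
- The coefficient of $\log T$ in our bound contains a term of order $\sigma^{-2}$, where $\sigma$ measures mutual influence. In a bound of this form, that order cannot be improved (Theorem 5).

**Organization of paper:** Section II gives the model. Sections III and IV develop the signaling scheme and the audit, and Section V bounds the regret. Section VI treats an unknown number of players, and Section VII treats weak influence. Section VIII concludes. The longer proofs are in the Appendix.

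### C. Related work

Menon and Baras [3] proved that the rule of [2] converges in probability under a decreasing experimentation rate. Shah and Marden [5] study its fragility to a deviating player. The closest finite-time result is [4]. Besides the broadcast bit, it requires a unique optimum and an exploration length tuned to the horizon and to a game-dependent tolerance. Because it has a channel, it needs no interdependence.

Logarithmic or near-logarithmic regret is known for multi-player bandits [1], [6]–[8]. Those algorithms rely on the known structure of collisions. Gap estimation through a second-best solution also appears in [9]. To our knowledge, no logarithmic welfare regret bound was known for general games without communication.

Several of our ingredients are borrowed. Encoding messages in play is a familiar device in uncoupled dynamics [10], [11]. Babichenko [11] showed that knowing the number of players matters for reaching pure equilibria with finite memory, and network size plays a similar role in anonymous computation [12]. Our signaling simulates a beeping channel [13]. The audit combines the codes of Kautz and Singleton [14] with the pattern of two-phase commit [15]. The epoch schedule is the squaring trick of [16].

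## II. Model and Setup

There are $N\ge2$ players. Player $i$ has $K_i$ actions, and $K=\prod_iK_i$ is the number of profiles. In round $t$ the players choose a profile $a_t$. Player $i$ then receives a payoff in $[0,1]$ whose conditional mean, given the past and $a_t$, is $\mu_i(a_t)$. Payoffs may be correlated across players. In a *Bernoulli game* they are conditionally independent Bernoulli variables.

All players run the same program with independent private randomness. The program of player $i$ receives $K_i$, the round number, and her own actions and payoffs. Except in Section VI, it also receives $N$.

Let $W(a)=\sum_i\mu_i(a)$ and $\Delta_a=\max_bW(b)-W(a)$. We assume that some gap is positive, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

**Definition 1.** For $i\ne j$, let $\sigma_{ij}$ be the maximum of $|\mu_j(a)-\mu_j(a')|$ over profiles that differ only in coordinate $i$. Let $\sigma$ be the largest $s$ for which the digraph $\{i\to j:\sigma_{ij}\ge s\}$ is strongly connected. The game is *connected* if $\sigma>0$.

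A game is *interdependent* [2] if, at every profile, every nonempty proper set $J$ of players can change the mean payoff of some outsider by changing its own actions. Such a game is connected. Otherwise some $J$ would have no outgoing edge of positive strength, and the outsiders' means would not depend on $a_J$. In a connected game every $K_i\ge2$, so $N\le K$.

**Remark 1.** Some condition of this kind is needed. Suppose player 1 affects player 2 but not conversely. Then player 1 behaves identically whether her action helps or harms player 2, and the regret can be made linear in one of the two cases.

Our bounds use the quantities
$$H=N^2\sum_{a:\Delta_a>0}\frac1{\Delta_a}+\frac{N\Delta_{\max}}{\sigma^2},\qquad m_*=\max\Big\{K,\ \frac{64}{\sigma},\ \frac{17N}{\Delta_{\min}}\Big\}.$$
Note that $H\ge\Delta_{\max}$ and $m_*\ge64$. Throughout, $\log$ is the natural logarithm and $C$ is an absolute constant that may change from line to line.

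We use the Azuma–Hoeffding inequality in the following form. Over $n$ rounds fixed in advance, a player's average payoff differs from the average of its conditional means by more than $x$ with probability at most $2e^{-2nx^2}$.

## III. Signaling through Payoffs

The procedures of this section take an integer *scale* $m\ge2$. Their timetables depend only on $m$, so the players stay synchronized when signals fail. A player who cannot carry out an instruction uses an arbitrary action or bit.

### A. Computing an OR

Each player holds a bit, and all wish to learn whether some bit is 1.

> **OR($m$).** Repeat the following trial $m^3$ times.
> 1. Draw an action uniformly at random and play it for $m^3$ rounds.
> 2. If your bit is 1, draw again. Otherwise keep your action. Play for $m^3$ more rounds.
> 3. If your two average payoffs differ by more than $2/m$, set your bit to 1.

**Lemma 1.** If $m\ge m_*$, then with probability at least $1-5m^4e^{-m}$ every player ends with the OR of the initial bits.

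*Proof:* All block averages are within $1/m$ of their means, except with probability $4Nm^3e^{-2m}$. On this event no bit changes if all bits start at 0.

Suppose the set $J$ of players holding 1 is nonempty and proper at the start of a trial. There are $i\in J$, $j\notin J$ and profiles $a,a'$, differing only in coordinate $i$, with $|\mu_j(a)-\mu_j(a')|\ge\sigma$. The outsiders draw $a_{-J}$ with probability $\prod_{k\notin J}K_k^{-1}$. Whatever $J$ draws first, one of $\mu_j(a),\mu_j(a')$ is at least $\sigma/2$ from the mean of $j$ in the first block. The second draw of $J$ produces that profile with probability $\prod_{k\in J}K_k^{-1}$.

So, with conditional probability at least $1/K\ge1/m$, an outsider's mean moves by at least $\sigma/2>4/m$. If her averages are accurate, she joins $J$. Split the trials into $m$ groups of $m^2$. The probability that $J$ is nonempty and proper throughout a group in which no such draw occurs is at most $e^{-m}$. Since $N\le m$, a union bound completes the proof. ∎

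### B. Surveying the game

A player can announce an integer in $\{0,\dots,m\}$ in unary through $m$ ORs, to which the others contribute 0.

> **Survey($m$).**
> 1. *Naming.* Draw a uniform label in $\{0,1\}^m$. For $r=1,\dots,m$, use one OR to ask whether anyone is unnamed, and make the unnamed players candidates. For each label position in turn, compute the OR of the candidates' bits. A candidate who holds 0 and hears 1 withdraws. A remaining candidate takes *role* $r$. Let $\hat N$ be the number of $r$ for which someone was reported unnamed.
> 2. *Sizes.* Each role announces its number of actions.
> 3. *Exploration.* For $k=1,\dots,m$, play your coordinate of the $k$-th profile in lexicographic order for $m^3$ rounds. Round your average payoff to the nearest multiple of $1/m$.
> 4. *Signaling.* Each role announces its $m$ rounded averages.

Steps 2 and 4 reserve time for $m$ roles. The survey uses at most $3m^3$ ORs and lasts at most $7m^9$ rounds.

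A player's *view* is the list of sizes $\hat K_r$ and the table $\hat\mu_r(a)$, for $r\le\hat N$, as she heard them. The survey *succeeds* if the roles are a permutation of $[N]$ and all players have the same view, with $\hat N=N$, correct sizes, and $|\hat\mu_r(a)-\mu_r(a)|\le2/m$ for all $r,a$. When the roles form a permutation, we index players by role.

**Lemma 2.** If $m\ge m_*$, Survey($m$) succeeds with probability at least $1-2^{-m/2}$.

*Proof:* It succeeds if all ORs are correct, all labels are distinct, and all exploration averages are within $1/m$ of their means. The failure probability is at most $15m^7e^{-m}+m^22^{-m}+2m^2e^{-2m}$, which is below $2^{-m/2}$ for $m\ge64$. ∎

A view describes a game, so it has gaps $\hat\Delta_a$, an influence strength $\hat\sigma$ and a best profile $\hat a$. All ties are broken by a fixed rule. The second-best gap is $\hat\Delta_{\min}=\min_{a\ne\hat a}\hat\Delta_a$, which may be zero.

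**Lemma 3.** After a successful survey with $m\ge m_*$, we have $\hat\sigma\ge15\sigma/16\ge32/m$. Every suboptimal profile $a$ satisfies $\hat\Delta_a\ge13\Delta_a/17>12N/m$. In particular, $\hat a$ is optimal.

*Proof:* The entrywise error $2/m$ gives $\hat\sigma\ge\sigma-4/m$ and $\hat\Delta_a\ge\Delta_a-4N/m$. Now use $m\ge64/\sigma$ and $m\ge17N/\Delta_{\min}$. ∎

## IV. Audit and Commit

The players do not know $m_*$, so they cannot tell whether a survey is reliable. The audit checks its outcome at a separate confidence level $\ell\ge1$.

A player *proposes* her view if all of the following hold:

- it has $N$ roles, with all $\hat K_r\ge2$ and $\prod_r\hat K_r\le m$;
- it has $\hat\sigma\ge32/m$;
- she holds one of its roles, and the size listed for that role is her own.

A proposer's *resting action* is her coordinate of $\hat a$. She starts *live* and may later *drop*, after which she always rests. A non-proposer rests on a fixed action throughout and does not accept. If anyone proposes, then $N\le m$.

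### A. Separating different views

Let $q$ be the least prime above $2m^4$, so $q\le4m^4$. Write a proposed view $V$ as its sizes followed by the integers $m\hat\mu_r(a)$, padded with zeros to length $2m^2$. Use these as the coefficients of a polynomial $p_V$ over $\mathbb F_q$. Different views give different polynomials.

Time is divided into frames of $q$ rounds. In frame $t$, a live holder of $V$ is *active* in position $p_V(t\bmod q)$ and rests in all other positions.

To *measure* a profile $a$ at tolerance $\tau\ge2/m$, she plays her coordinate of $a$ in her active rounds for
$$n(\tau)=q\Big\lceil\frac{2(\ell+m)}{q\tau^2}\Big\rceil$$
consecutive frames. Her *reading* is her average payoff in those active rounds.

### B. Algorithm

Each proposer derives a script from her view. She sets
$$\tau_a=\max\Big\{\frac2m,\ \frac{\hat\Delta_a}{12N}\Big\},\qquad \rho=\frac{\hat\sigma}{16}\ge\frac2m .$$
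Among the edges of strength at least $\hat\sigma$ in her view, she selects a spanning tree directed toward role 1 and a spanning tree directed away from it. Their edges are the *links*. She lists the inward links from the leaves to the root, followed by the outward links from the root to the leaves. For each link $r\to s$ she fixes two profiles that differ only in coordinate $r$ and whose values under $\hat\mu_s$ differ by at least $\hat\sigma$.

> **Audit($m,\ell$),** for a proposer with role $s$.
> 1. *Check.* Measure every profile $a$ at tolerance $\tau_a$. Then measure both profiles of every link at tolerance $\rho$. At the end of this stage, drop if your reading of some $a$ is more than $2\tau_a$ from $\hat\mu_s(a)$, or if your two readings of some link into $s$ differ by at most $8\rho$.
> 2. *Confirm.* Measure the links again at tolerance $\rho$, in the listed order. Immediately after a link into $s$, drop if your two readings differ by at most $2\rho$.
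> 3. Rest until $9m\,n(2/m)$ frames have passed since the audit began. *Accept* if you are still live.

A script has at most $m+8(N-1)\le9m$ measurements, so it fits in the allotted time. The audit has the same length for all players, and this length is at most $180m^9\ell$ rounds.

**Theorem 1.** Let all $N$ players start Audit($m,\ell$) with arbitrary roles and views. Outside an event of probability at most $18m^2e^{-\ell-m}$, the following hold.

1. Either nobody accepts, or everybody accepts with the same view and distinct roles.
2. If they accept, then $\Delta_{\hat a}\le12N/m$. If also $\hat\Delta_{\min}>12N/m$, then $\hat a$ is optimal.
3. If $m\ge m_*$ and the roles and views come from a successful survey, then everybody accepts. The gaps of the profiles played during the audit sum to at most $CH(\ell+m)+36m^5\Delta_{\max}$.

*Proof Outline:* Holders of different views are rarely active together. A difference between the two readings of a link $r\to s$ therefore shows that a live player holds role $r$ in the listener's own view. Following the two trees, a single acceptance shows that all $N$ roles of that view are filled. There are only $N$ players, so this accounts for everyone. The higher threshold in the check stage then ensures that nobody drops during confirmation. The full proof is in Appendix A.

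## V. Algorithm for Regret Minimization

> **Survey-Audit-Exploit (SAE).** For $\ell=1,2,4,8,\dots$, run the following epoch from scratch and stop it after exactly $2^\ell$ rounds.
> 1. Set $m=\lfloor\ell^{1/9}\rfloor+1$.
> 2. Run Survey($m$) and then Audit($m,\ell$).
> 3. If you accepted, play your coordinate of $\hat a$ until the epoch ends. Otherwise double $m$ and return to step 2.
>
> **SAE1** differs in one respect: a view with $\hat\Delta_{\min}\le12N/m$ is discarded before the audit, and its holder does not propose.

The additional condition in SAE1 is the second-best test of [1].

**Theorem 2.** Let the game be connected and let $T\ge2$.

i) SAE satisfies
$$R(T)\le CH\log T+2\Delta_{\max}2^{m_*^9}.$$

ii) If the optimal profile is unique, SAE1 satisfies
$$R(T)\le CH\log T+C\Delta_{\max}m_*^{18}.$$

*Proof Outline:* In late epochs the first survey takes $O(\ell)$ rounds. It fails too often to be trusted for $2^\ell$ rounds, but rarely enough that retries are cheap in expectation. The audit supplies the missing confidence. After a successful survey, most rounds of the audit are spent at an optimal profile and cost nothing. The full proof is in Appendix B.

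**Remark 2.** The first term of $H$ has the order of the usual bound for a central planner who treats the $K$ profiles as bandit arms with rewards in $[0,N]$. The second term pays for agreement. We have not optimized the exponents in the additive terms.

## VI. Unknown Number of Players

The survey does not use $N$, so it can serve to estimate $N$. Fix a nondecreasing unbounded function $f:[1,\infty)\to[1,\infty)$.

> **SAE2.** Before epoch $\ell$, run Survey($m_\ell$) $\ell$ times, where $m_\ell=\max\{2,\lfloor f(2^{\ell/2})^{1/9}\rfloor\}$. Then run epoch $\ell$ of SAE, using your most frequent value of $\hat N$ in place of $N$.

**Theorem 3.** On every connected game, SAE2 satisfies
$$R(T)\le C\big(H+\Delta_{\max}f(T)\big)\log T+O(1),$$
where the last term depends on the game and on $f$.

*Proof:* All but finitely many epochs have $m_\ell\ge m_*$ and $\ell\ge m_*^9$. In such an epoch, Lemma 2 shows that half or more of the preliminary surveys fail with probability at most $2^\ell(2^{-32})^{\ell/2}\le2^{-\ell}$. Otherwise all players use the correct $N$, and inequality (2) of Appendix B bounds the regret of the epoch by $CH\ell$.

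Preliminary surveys begun by time $T$ cost at most $7m_\ell^9\ell\Delta_{\max}\le Cf(T)\ell\Delta_{\max}$ per epoch. The values of $\ell$ reached by time $T$ sum to at most $4\log_2T$. ∎

The next result shows that the factor $f$ is unavoidable, even when an upper bound on $N$ is known.

**Theorem 4.** No rule that is not given $N$ has $R(T)=O(\log T)$ on every interdependent Bernoulli game with two or four players and a unique optimum.

The implied constant in this statement may depend on the game in any way. The proof is in Appendix C.

## VII. The Cost of Weak Influence

One might hope that weak influence affects only the additive term, so that the coefficient of $\log T$ is that of a central planner up to a constant. This is false even when the players know that $N=2$.

**Theorem 5.** Let $B\ge1$ and $\psi:(0,1]\to[0,\infty)$. Suppose a rule satisfies
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le B\sum_{a:\Delta_a>0}\frac1{\Delta_a}+\psi(\sigma)$$
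on every interdependent two-player Bernoulli game. Then for all $\sigma\le1/8$,
$$\psi(\sigma)\ge\frac{10^{-5}}{B\sigma^2}-32B .$$

*Proof Outline:* A player with two actions must explore more if her partner has many actions. She can learn the partner's size only through the partner's influence on her payoff. The full proof is in Appendix D.

## VIII. Conclusion

Players who see only their own noisy payoffs can maximize welfare with logarithmic regret in every connected game, provided they know how many they are. Without that number they can come arbitrarily close to logarithmic regret, but cannot attain it on all such games.

Our rules use a common round counter and growing memory, which the rule of [2] does not need. They also assume that every player follows the protocol. Two questions remain: the best dependence of the leading coefficient on $N$, and whether one rule can handle tied optima with a polynomial additive term.

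## Appendix

### A. Proof of Theorem 1

If nobody proposes, parts 1 and 2 are trivial, and Lemma 3 shows that the hypothesis of part 3 fails. So assume that someone proposes, and hence $N\le m$.

*Accuracy of readings.* All holders of a view $V$ follow the same timetable, and none drops during a measurement or between the two measurements of a link. For a measurement of $a$, define the *clean profile* $a^\circ$ as follows. Each live holder of $V$ plays her role's coordinate of $a$, and every other player rests.

In an active round of $V$, the actual profile is $a^\circ$ unless another view is active too. Two distinct polynomials of degree below $2m^2$ agree at fewer than $2m^2$ points, and there are fewer than $m$ other views. So fewer than $2m^3<q/m$ of any $q$ consecutive frames are affected. These frames shift the average conditional mean by at most $1/m\le\tau/2$.

The noise in a reading exceeds $\tau/2$ with probability at most $2e^{-n(\tau)\tau^2/2}\le2e^{-\ell-m}$. At most $9m^2$ readings are scheduled. Thus, outside an event of the stated probability, every reading of every live player $i$ satisfies
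$$|\text{reading}-\mu_i(a^\circ)|\le\tau. \tag{1}$$
We assume (1) from now on.

*Part 1.* Consider a link $r\to s$ of $V$ in the confirm stage. If no live holder of $V$ has role $r$, its two clean profiles coincide. By (1), every live holder of $V$ with role $s$ then drops. Hence, if a holder of $(V,s)$ is live after the link, a holder of $(V,r)$ was live during it.

Suppose a holder of $V$ accepts. Applying this observation backward along the outward tree gives a holder of $(V,1)$ who is live after all inward links. Applying it backward along the inward tree shows that every role of $V$ has a holder who survived the check stage.

Each player has at most one role, and there are exactly $N$ players. Therefore all players hold $V$, their roles are distinct, and all survived the check stage. Each has confirmed her own size, so the profiles of $V$ are the true profiles.

It follows that the clean profiles in the check stage were the scripted ones. Each link $r\to s$ passed the threshold $8\rho$, so by (1) its two true means under $\mu_s$ differ by more than $6\rho$. As long as everyone is live, its readings in the confirm stage differ by more than $4\rho$. By induction over the links nobody drops, and all accept.

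*Part 2.* The check stage and (1) give $|\mu_r(a)-\hat\mu_r(a)|\le3\tau_a$ for all $r,a$. Since $\tau_{\hat a}=2/m\le\tau_a$,
$$W(\hat a)-W(a)\ge\hat\Delta_a-6N\tau_a=\min\Big\{\hat\Delta_a-\frac{12N}m,\ \frac{\hat\Delta_a}2\Big\}.$$
Both claims follow.

*Part 3.* By Lemma 3, everybody proposes. Each table reading is within $\tau_a+2/m\le2\tau_a$ of the view. The true means of a link differ by at least $\hat\sigma-4/m\ge14\rho$, so its readings differ by at least $12\rho$. Nobody drops.

The resting profile $\hat a$ is optimal, so only active rounds contribute regret. Lemma 3 gives $\tau_a\ge\Delta_a/(16N)$ and $\rho\ge\sigma/18$. Using $n(\tau)\le2(\ell+m)/\tau^2+q$, the sum of gaps is at most
$$\sum_a\Delta_an(\tau_a)+8N\Delta_{\max}n(\rho)\le CH(\ell+m)+9mq\Delta_{\max}.$$
Finally, $9mq\le36m^5$. ∎

### B. Proof of Theorem 2

Fix an epoch $\ell$ and let $m_0=\lfloor\ell^{1/9}\rfloor+1$, so that $\ell<m_0^9\le512\ell$. An *attempt* is a survey followed by an audit. At scale $m$ it lasts at most $187m^9\ell$ rounds. Gaps are nonnegative, so an attempt cut short by the end of the epoch may be charged as if it were completed.

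Let $E$ be the event that the exceptional event of Theorem 1 occurs in some audit begun before anyone has accepted. Then
$$\Pr(E)\le\sum_m18m^2e^{-\ell-m}\le Ce^{-\ell}.$$
The epoch has $2^\ell$ rounds, so $E$ contributes at most $C\Delta_{\max}$ to its regret. Outside $E$, the players commit together or not at all.

Let $m_1$ be the first scale in $m_0,2m_0,\dots$ that is at least $m_*$. Outside $E$, a successful survey at a scale $m\ge m_1$ leads to commitment by Theorem 1(3). This also holds for SAE1, because uniqueness and Lemma 3 give $\hat\Delta_{\min}>12N/m$.

So an attempt at a scale $2m>m_1$ occurs only after the survey at scale $m$ has failed. Consider all such attempts, together with the attempt at scale $m_1$ if its survey fails. By Lemma 2, their expected total length outside $E$ is at most
$$\sum_{m\ge64}2^{-m/2}\cdot187\big(m^9+(2m)^9\big)\ell\le C\ell .$$

*Case 1: $m_0\ge m_*$.* Here $m_1=m_0$. If the first survey succeeds, the first attempt costs at most
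$$7m_0^9\Delta_{\max}+CH(\ell+m_0)+36m_0^5\Delta_{\max}\le CH\ell.$$
Outside $E$, any accepted profile has gap at most $12N/m_*<\Delta_{\min}$, so exploitation costs nothing. Therefore
$$\text{expected regret of epoch }\ell\ \le\ CH\ell. \tag{2}$$

*Case 2: $m_0<m_*$.* Here $\ell<m_*^9$. For SAE we charge every round. These epochs contain at most $2\cdot2^{m_*^9}$ rounds in total.

For SAE1, Theorem 1(2) shows that outside $E$ an accepted profile is optimal at every scale. Since $m_1<2m_*$, the attempts up to scale $m_1$ last at most $Cm_*^9\ell$ rounds. The epoch therefore costs at most $C\Delta_{\max}m_*^9\ell$. Summing over powers of two below $m_*^9$ gives $C\Delta_{\max}m_*^{18}$.

An epoch $\ell\ge2$ begins by time $T$ only if $2^{\ell/2}\le T$. Hence the values of $\ell$ reached by time $T$ sum to at most $4\log_2T$. Summing (2) and adding Case 2 proves both parts. ∎

### C. Proof of Theorem 4

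Both lower bounds use the following games. For $M\ge2$ and $\sigma\in(0,1/8]$, let $G_M$ be the two-player Bernoulli game with action sets $\{0,1\}$ and $\{0,\dots,M-1\}$ and means
$$\mu_i(a)=\frac12-\frac{x_i}8-\sigma x_{3-i},\qquad x_i=\mathbf 1\{a_i\ne0\}.$$
It is interdependent, its influence strength is $\sigma$, and its means lie in $[1/4,1/2]$. Its gaps are $(1/8+\sigma)(x_1+x_2)$. Writing $R_M(T)$ for the regret on $G_M$, we have
$$\mathbb E\sum_{t\le T}(x_{1,t}+x_{2,t})\le8R_M(T). \tag{3}$$

We use three standard facts [17, Chs. 14–15].

- For $x,y\in[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le6(x-y)^2$.
- If two laws of play use the same programs, their divergence is the expected sum, under the first law, of the per-round payoff divergences.
- For every event $F$, $Q(F)+P(F^c)\ge\frac12e^{-\mathrm{KL}(Q\|P)}$ (the Bretagnolle–Huber inequality).

Let $F$ be the event that player 1 plays action 1 in at least $T/2$ of the first $T$ rounds. The third fact gives
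$$Q(F)+P(F^c)=O\Big(\frac{\log T}T\Big)\quad\Longrightarrow\quad\mathrm{KL}(Q\|P)\ge(1-o(1))\log T. \tag{4}$$

Now suppose that a rule contradicts Theorem 4. Take $\sigma=1/8$, and choose $c\ge1$ with $R_2(T)\le c\log T$ for $T\ge2$. Fix an integer $M\ge192c$.

Let $Q$ be the law of play when players 1 and 2 play $G_2$, players 3 and 4 play $G_M$, and the pairs do not interact. The programs are not given $N$, so each pair behaves as in its own two-player game. By (3), there is $c'>0$ such that the expected number of rounds away from the all-zero profile is at most $c'\log T$.

For $0\le k<M$, let $b_k=(1,0,0,k)$ and modify this four-player game as follows.

- Keep the means at the all-zero profile.
- Set all four means at $b_k$ to $3/4$.
- Perturb the remaining means within $[1/4,1/2]$ so that each player's means are pairwise distinct. Make the perturbation small enough that the per-round divergence at each of these profiles is at most $1/(4c')$.

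The resulting game is interdependent and has the unique optimum $b_k$, with all other gaps at least 1. Let $P_k$ be its law of play. Its regret is $O(\log T)$ by assumption. Markov's inequality and (3) then show that the hypothesis of (4) holds for $Q$ and each of the finitely many $P_k$.

On the other hand, for each $T$, (3) gives some $b_k$ that is played at most $8c\log T/M$ times in expectation under $Q$. Each such round contributes divergence at most 6. For that $k$,
$$\mathrm{KL}(Q\|P_k)\le\Big(\frac14+\frac{48c}M\Big)\log T\le\frac12\log T .$$
This contradicts (4) for large $T$. ∎

### D. Proof of Theorem 5

Fix $\sigma\le1/8$ and $M\ge2$. For $1\le k<M$, let $G_M^k$ be $G_M$ with both means at $(1,k)$ raised to $3/4$. This game is interdependent. Its unique optimum is $(1,k)$, and all other gaps are at least $1/2$.

Run four copies of the two-player program, named $1,2',1',2$, under the following laws.

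- Under $Q$, the pair $(1,2')$ plays $G_2$ and the pair $(1',2)$ independently plays $G_M$.
- Under $P_k$, players $1'$ and $2'$ are paid by the same formulas as under $Q$. Players 1 and 2 are paid according to $G_M^k$ at the profile $(a_1,a_2)$.

Under $P_k$, players 1 and 2 are simply playing $G_M^k$, where the rule has logarithmic regret. Markov's inequality and (3) show that the hypothesis of (4) holds for every $k$.

The two laws differ only in the payoffs of players 1 and 2. A round with $(a_1,a_2)=(1,k)$ contributes divergence at most 3. Any other round contributes at most
$$6\sigma^2\big(|x_2-x_{2'}|+|x_1-x_{1'}|\big)\le6\sigma^2(x_1+x_{2'}+x_{1'}+x_2).$$
For each $T$, (3) gives some $k$ for which $(a_1,a_2)=(1,k)$ occurs at most $8R_2(T)/(M-1)$ times in expectation under $Q$. For that $k$,
$$\mathrm{KL}(Q\|P_k)\le48\sigma^2\big(R_2(T)+R_M(T)\big)+\frac{24R_2(T)}{M-1}.$$
Put $r_M=\limsup_T R_M(T)/\log T$. Then (4) gives
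$$1\le48\sigma^2(r_2+r_M)+\frac{24r_2}{M-1}. \tag{5}$$

In $G_M$ the reciprocal gaps sum to at most $16M$, so the hypothesis of the theorem gives $r_M\le16BM+\psi(\sigma)$. Let $h=32B+\psi(\sigma)$, so that $r_2\le h$. Choose $M=\lceil48h\rceil+1\le49h$.

The last term of (5) is then at most $1/2$, and $r_2+r_M\le786Bh$. Hence
$$h\ge\frac1{96\cdot786\,B\sigma^2}\ge\frac{10^{-5}}{B\sigma^2},$$
which is the claim. ∎

## References

[1] H. Tibrewal, S. Patchala, M. K. Hanawal, and S. J. Darak, "Multi-player bandits for optimal assignment with heterogeneous rewards," arXiv:1901.03868, 2019.

[2] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM Journal on Control and Optimization*, vol. 52, no. 5, 2014.

[3] A. Menon and J. S. Baras, "Convergence guarantees for a decentralized algorithm achieving Pareto optimality," in *American Control Conference*, 2013.

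[4] S. T. Kiremitci, A. S. Donmez, and M. O. Sayin, "Achieving Pareto optimality in games via single-bit feedback," arXiv:2509.25921, 2025.

[5] V. Shah and J. R. Marden, "On the fragility of efficiency: Uncoupled learning with a deviant," arXiv:2610.06548, 2026.

[6] I. Bistritz and A. Leshem, "Distributed multi-player bandits: a Game of Thrones approach," in *NeurIPS*, 2018.

[7] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *NeurIPS*, 2019.

[8] W. Huang, R. Combes, and C. Trinh, "Towards optimal algorithms for multi-player bandits without collision sensing information," in *COLT*, 2022.

[9] S. Chaudhuri and A. Tewari, "Phased exploration with greedy exploitation in stochastic combinatorial partial monitoring games," in *NeurIPS*, 2016.

[10] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games and Economic Behavior*, vol. 69, no. 1, 2010.

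[11] Y. Babichenko, "Completely uncoupled dynamics and Nash equilibria," *Games and Economic Behavior*, vol. 76, no. 1, 2012.

[12] A. Itai and M. Rodeh, "Symmetry breaking in distributed networks," *Information and Computation*, vol. 88, no. 1, 1990.

[13] A. Cornejo and F. Kuhn, "Deploying wireless networks with beeps," in *DISC*, 2010.

[14] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Transactions on Information Theory*, vol. 10, no. 4, 1964.

[15] J. Gray, "Notes on data base operating systems," in *Operating Systems: An Advanced Course*. Springer, 1978.

[16] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Periodica Mathematica Hungarica*, vol. 61, 2010.

[17] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
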